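\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\T}{\top}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\emp}{\varnothing}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the prox-function bound in the smoothing methods for solving extensive-form games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite two-person zero-sum extensive-form game with perfect recall can be solved by smoothing methods such as the excessive gap technique.
Their error bound depends on the ratio $D/\sigma$ between the range and the strong convexity parameter of a prox-function on the strategy set $Q$.
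For a weighted entropy and the $L_1$-norm, Habara, Fukuda, and Yamashita proved $D/\sigma\le M_Q^2\ln\abs{\Sigma}$, where $M_Q$ is the largest $L_1$-norm on $Q$ and $\abs{\Sigma}$ is the number of variables.
Their proof derives a recursion for the conjugate function and estimates it by induction over a tree.

Our aim is to reach the same theorem by a simpler route.
We observe that the coefficients of this entropy, divided by $M_Q$, turn every strategy into a probability distribution on $\Sigma$.
The bound on $D$ is then one application of Jensen's inequality.
The argument also gives a refined bound, and an example shows that, for this prox-function, the constant factor in the original bound cannot be lowered uniformly over all games.
\end{abstract}

\section{Introduction}

This paper is about the convergence guarantee of smoothing methods for extensive-form games.
An \textit{extensive-form game} models sequential play on a rooted tree, where a player may see only a part of the current state, as in poker.
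Throughout, the game is finite, two-person, and zero-sum, and it has perfect recall.
Its optimal strategies are then the solutions of a bilinear saddle-point problem over two polytopes, called strategy sets~\cite{vonstengel}.

The \textit{excessive gap technique} (EGT)~\cite{nesterov} solves such a problem with error $O(1/k)$ after $k$ iterations.
The size of the game enters through $D/\sigma$, where $D$ is the range of a \textit{prox-function} on the strategy set $Q$ and $\sigma$ is its strong convexity parameter.
Prox-functions for strategy sets were developed in~\cite{hoda,kroer,farina}.
Habara, Fukuda, and Yamashita~\cite{habara} removed the linear term from the weighted entropy of Farina, Kroer, and Sandholm~\cite{farina}.
Their main theorem~\cite[Theorem~5.4]{habara} states that the resulting function satisfies
\begin{equation}
    \frac{D}{\sigma}\le M_Q^2\ln\abs{\Sigma}
    \label{eqn-main}
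\end{equation}
for the $L_1$-norm, where $M_Q:=\max_{\bm x\in Q}\norm{\bm x}_1$ and $\Sigma$ is the index set of the variables.
Later studies~\cite{fan,soleymani} analyze a different function, the weight-one dilated entropy, in a different norm.
The only earlier proof of~\eqref{eqn-main} that we know is the original one.

The work in that proof lies in bounding $D$.
It rewrites the function in dilated form, solves a subproblem on a simplex with a Lagrange multiplier, and obtains a log-sum-exp recursion for the conjugate function.
It then compares this recursion, by induction, with a second one that counts the variables in each subtree.

We make two contributions.
First, we prove~\eqref{eqn-main}, for the same function and under the same assumptions, without any of these steps.
The function has the form $\sum_j c_jx_j\ln x_j$, and we show that
\[
    \sum_{j\in\Sigma}c_jx_j=M_Q\quad\forall\bm x\in Q.
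\]
Jensen's inequality with the weights $c_jx_j/M_Q$ then bounds $D$ in one line.
Second, we examine how sharp~\eqref{eqn-main} is.
The same line allows $\abs{\Sigma}$ to be replaced by $\sum_jc_j/M_Q$, which is never larger.
On the other hand, the right-hand side of~\eqref{eqn-main} cannot be multiplied by a universal constant smaller than one.

The tools are not new.
Our Jensen step is a weighted version of the standard estimate for the entropy on a set where the $L_1$-norm is constant; see Audibert, Bubeck, and Lugosi~\cite[proof of Theorem~3]{audibert}, and also~\cite{koolen}.
Linear forms that are constant on the strategy set were used with other entropies, whose weights are balanced by design, by Bai et al.~\cite[Lemmas~C.4 and~C.7]{bai} and Fiegel et al.~\cite{fiegel}.
The short argument for $\sigma$ is taken from~\cite{farina,habara}.
What we add is the observation that the coefficients $c_j$, which were chosen for strong convexity, already give such a linear form, and that this suffices for~\eqref{eqn-main}.

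The remaining sections are arranged as follows.
Section~\ref{sec-pre} fixes the notation.
Sections~\ref{sec-smoothing} and~\ref{sec-efg} recall prox-functions and strategy sets.
Section~\ref{sec-prox} contains the whole proof of~\eqref{eqn-main}.
Section~\ref{sec-sharp} discusses its sharpness, and Section~\ref{sec-conclusions} concludes.

\section{Preliminaries}
\label{sec-pre}

We write $\ri S$ for the relative interior of a convex set $S$, and we set $0\ln0:=0$.
Apart from the Cauchy--Schwarz inequality, the only inequality that we need is Jensen's inequality for the logarithm:
\begin{equation}
    \sum_{j}q_j\ln t_j\le\ln\Bigl(\sum_{j}q_jt_j\Bigr)
    \label{eqn-jensen}
\end{equation}
for finitely many $t_j>0$ and $q_j\ge0$ with $\sum_jq_j=1$.

\section{Smoothing methods}
\label{sec-smoothing}

This section recalls why the ratio $D/\sigma$ matters.
We use the same notion of strong convexity as~\cite[Definition~3.1]{habara}.

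\begin{definition}
\label{def-prox}
Let $S\subset\R^n$ be convex and compact, and let $d$ be continuous on $S$ and twice differentiable on an open set containing $\ri S$.
For $\sigma>0$, we say that $d$ is $\sigma$-strongly convex with respect to the $L_1$-norm if
\[
    \bm\xi^\T\nabla^2d(\bm x)\bm\xi\ge\sigma\norm{\bm\xi}_1^2
    \quad\forall\bm x\in\ri S,\ \forall\bm\xi\in\R^n.
\]
We then call $d$ a prox-function on $S$, with range $D:=\max_Sd-\min_Sd$.
\end{definition}

The usual normalization $\min_Sd=0$ is obtained by adding a constant, which changes neither $\sigma$ nor $D$.

Consider the problem $\min_{\bm x\in\X}\max_{\bm y\in\Y}\bm x^\T\bm A\bm y$ over convex compact sets $\X$ and $\Y$, equipped with prox-functions whose constants are $(\sigma_1,D_1)$ and $(\sigma_2,D_2)$.
By~\cite[Theorem~6.3]{nesterov}, the iterates of EGT, with the parameters given there, satisfy
\begin{equation}
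    \max_{\bm y\in\Y}(\bm x^k)^\T\bm A\bm y-\min_{\bm x\in\X}\bm x^\T\bm A\bm y^k
    \le\frac{4\max_{i,j}\abs{A_{ij}}}{k+1}\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}}.
    \label{eqn-conv}
\end{equation}
This result motivates~\eqref{eqn-main} but is not used in its proof.

\section{Extensive-form games}
\label{sec-efg}

For an extensive-form game, $\X$ and $\Y$ are the strategy sets of the two players.
They enter~\eqref{eqn-conv} separately, so we fix one player.

Let $\I$ be the finite collection of this player's \textit{information sets}, and let $\A(I)$ be the finite nonempty set of actions at $I\in\I$.
Put
\[
    \Sigma:=\{\emp\}\cup\{(I,a)\mid I\in\I,\ a\in\A(I)\}.
\]
Under perfect recall, each $I$ has a \textit{parent} $p(I)\in\Sigma$.
It is the player's last move before $I$, or $\emp$ if there is none.
The edges $p(I)\to I$ and $I\to(I,a)$ form a tree with root $\emp$.
The \textit{strategy set} is
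\begin{equation}
    Q:=\Bigl\{\bm x\in\R_{\ge0}^{\Sigma}\Bigm|
    x_\emp=1,\ \sum_{a\in\A(I)}x_{I,a}=x_{p(I)}\ \ \forall I\in\I\Bigr\}.
    \label{eqn-strategy}
\end{equation}
Since $x_{I,a}\le x_{p(I)}$, we have $Q\subset[0,1]^\Sigma$.

Choosing a probability distribution on each $\A(I)$ gives a point of $Q$, in which $x_j$ is the product of the action probabilities on the path from $\emp$ to $j$.
Choosing a single action at each $I$ gives a $0$--$1$ vector, called a \textit{pure strategy}.
Choosing the uniform distributions gives a point with positive coordinates, and hence all points of $\ri Q$ have positive coordinates.

\section{Prox-function over the strategy set}
\label{sec-prox}

Let $Q$ be any strategy set~\eqref{eqn-strategy}, and recall that $M_Q=\max_{\bm x\in Q}\norm{\bm x}_1$.
The prox-function of~\cite{habara} is
\begin{equation}
    d(\bm x):=\sum_{j\in\Sigma}c_jx_j\ln x_j,
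    \label{eqn-prox}
\end{equation}
where $c_\emp:=1$ and, with empty sums equal to zero,
\begin{equation}
    w_I:=1+\max_{a\in\A(I)}\sum_{p(I')=(I,a)}w_{I'},
    \qquad
    c_{I,a}:=w_I-\sum_{p(I')=(I,a)}w_{I'}.
    \label{eqn-w}
\end{equation}
Thus $c_j\ge1$ for all $j\in\Sigma$, and $c_{I,a}=1$ whenever $a$ attains the maximum in~\eqref{eqn-w}.

We begin with the strong convexity.
The argument is that of~\cite[Theorem~5]{farina} and~\cite[Theorem~5.1]{habara}, and we include it for completeness.

\begin{theorem}
\label{thm-sigma}
The function~\eqref{eqn-prox} satisfies Definition~\ref{def-prox} on $Q$ with $\sigma=1/M_Q$.
\end{theorem}
\begin{proof}
At $\bm x\in\ri Q$, the Hessian of $d$ is diagonal with entries $c_j/x_j\ge1/x_j$.
For any $\bm\xi\in\R^\Sigma$, the Cauchy--Schwarz inequality therefore gives
\[
    \norm{\bm\xi}_1^2
    \le\Bigl(\sum_{j\in\Sigma}x_j\Bigr)\Bigl(\sum_{j\in\Sigma}\frac{\xi_j^2}{x_j}\Bigr)
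    \le M_Q\,\bm\xi^\T\nabla^2d(\bm x)\bm\xi.
    \qedhere
\]
\end{proof}

To bound the range, we use the following property of the coefficients.

\begin{lemma}
\label{lem-mass}
We have $\bm c^\T\bm x=M_Q$ for all $\bm x\in Q$, and $c_j\le M_Q$ for all $j\in\Sigma$.
\end{lemma}
\begin{proof}
Let $W:=1+\sum_{p(I)=\emp}w_I$.
Comparing the coefficient of each $x_j$ on the two sides, we see that
\begin{equation}
    \bm c^\T\bm x=Wx_\emp+\sum_{I\in\I}w_I\Bigl(\sum_{a\in\A(I)}x_{I,a}-x_{p(I)}\Bigr)
    \quad\forall\bm x\in\R^\Sigma.
    \label{eqn-identity}
\end{equation}
On $Q$, we have $x_\emp=1$ and the terms in parentheses vanish.
Since $c_j\ge1$, it follows that
\[
    \norm{\bm x}_1\le\bm c^\T\bm x=W\quad\forall\bm x\in Q.
\]
Equality holds for a pure strategy that always chooses a maximizing action in~\eqref{eqn-w}, because $c_j=1$ on its support.
Hence $W=M_Q$.
Finally, a pure strategy that chooses the actions on the path to $j$ has $x_j=1$, so $c_j\le\bm c^\T\bm x=M_Q$.
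\end{proof}

\begin{theorem}
\label{thm-d}
For every $\bm x\in Q$, we have $0\le-d(\bm x)\le M_Q\ln\abs{\Sigma}$.
\end{theorem}
\begin{proof}
Let $J:=\{j\in\Sigma\mid x_j>0\}$.
By Lemma~\ref{lem-mass}, the positive numbers $c_jx_j/M_Q$, $j\in J$, sum to one.
Therefore
\begin{equation}
    0\le-d(\bm x)
    =M_Q\sum_{j\in J}\frac{c_jx_j}{M_Q}\ln\frac1{x_j}
    \le M_Q\ln\Bigl(\sum_{j\in J}\frac{c_j}{M_Q}\Bigr)
    \le M_Q\ln\abs{\Sigma},
    \label{eqn-range}
\end{equation}
where the first inequality uses $x_j\le1$, the second is~\eqref{eqn-jensen}, and the third uses $c_j\le M_Q$.
\end{proof}

Together, the two estimates give the main theorem of~\cite{habara}.

\begin{theorem}
\label{thm-main}
On every strategy set $Q$, the function~\eqref{eqn-prox} is $\sigma$-strongly convex with respect to the $L_1$-norm for $\sigma=1/M_Q$, and its range $D=\max_Qd-\min_Qd$ satisfies
\[
    \frac D\sigma\le M_Q^2\ln\abs{\Sigma}.
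\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm-sigma} gives the value of $\sigma$, and Theorem~\ref{thm-d} gives $D\le M_Q\ln\abs{\Sigma}$.
\end{proof}

Lemma~\ref{lem-mass} has a natural explanation in linear programming duality, in the form used for best responses in~\cite{vonstengel}.
The numbers $W$ and $w_I$ are optimal multipliers for maximizing $\sum_jx_j$ over $Q$, and $c_j-1$ is the dual slack of the variable $x_j$.
The regrouping in~\eqref{eqn-identity} is also the one that~\cite[Lemma~5.2]{habara} applies to the terms $x_j\ln x_j$ to reach the dilated form.
Here it is applied to the linear terms $x_j$, so it yields a constant.

\section{Sharpness of the bound}
\label{sec-sharp}

This section records two by-products, which are not needed for Theorem~\ref{thm-main}.
The first comes from omitting the last step in~\eqref{eqn-range}.

\begin{theorem}
\label{thm-refined}
On every strategy set $Q$, the range of~\eqref{eqn-prox} satisfies
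\[
    D\le M_Q\ln\Bigl(\frac1{M_Q}\sum_{j\in\Sigma}c_j\Bigr)
    \le M_Q\ln\bigl(\abs{\Sigma}-\abs{\I}\bigr).
\]
\end{theorem}
\begin{proof}
The first inequality follows from~\eqref{eqn-range} and $J\subset\Sigma$.
By~\eqref{eqn-w}, the weights $w_I$ increase along each path toward the root, so $w_I\le W=M_Q$.
Evaluating~\eqref{eqn-identity} at the all-ones vector, we obtain
\[
    \frac1{M_Q}\sum_{j\in\Sigma}c_j
    =1+\sum_{I\in\I}\frac{w_I}{M_Q}\bigl(\abs{\A(I)}-1\bigr)
    \le1+\sum_{I\in\I}\bigl(\abs{\A(I)}-1\bigr)
    =\abs{\Sigma}-\abs{\I}.
    \qedhere
\]
\end{proof}

Appendix~\ref{sec-app} compares the first of these bounds with the exact range in Kuhn poker.
The next theorem shows that Theorem~\ref{thm-main} uses the best parameter $\sigma$ and has the best universal constant.
Both statements refer to Definition~\ref{def-prox}, in which $\bm\xi$ ranges over the whole space.

\begin{theorem}
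\label{thm-sharp}
On every strategy set $Q$, the largest $\sigma$ for which~\eqref{eqn-prox} satisfies Definition~\ref{def-prox} is $1/M_Q$.
Moreover, for every $\theta<1$, there is a strategy set on which $D/\sigma>\theta M_Q^2\ln\abs{\Sigma}$ for this $\sigma$.
\end{theorem}
\begin{proof}
Taking $\bm\xi=\bm x\in\ri Q$ in Definition~\ref{def-prox} gives $\sigma\norm{\bm x}_1^2\le\bm c^\T\bm x=M_Q$.
Since $\ri Q$ is dense in $Q$, we get $\sigma\le1/M_Q$, and this value is attained by Theorem~\ref{thm-sigma}.

Next, let the player have $m$ information sets, each with parent $\emp$ and $n$ actions.
Then all $c_j$ equal one, $M_Q=m+1$, and $\abs{\Sigma}=mn+1$.
The function $d$ equals $0$ at a pure strategy and $-m\ln n$ at the uniform strategy.
Hence
\[
    \frac{D/\sigma}{M_Q^2\ln\abs{\Sigma}}\ge\frac{m}{m+1}\cdot\frac{\ln n}{\ln(mn+1)}.
\]
The right-hand side exceeds $\theta$ if we first choose $m$ large and then $n$ large.
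\end{proof}

\section{Conclusions}
\label{sec-conclusions}

We derived the bound $D/\sigma\le M_Q^2\ln\abs{\Sigma}$ of~\cite{habara} from one linear identity and the inequalities of Cauchy--Schwarz and Jensen.
The same argument gave a refined bound on the range.
The recursion for the conjugate function in~\cite{habara} is still the way to compute the iterates of EGT, but the bound does not depend on it.
A possible next step is to apply the identity to the centered prox-functions proposed there.

\appendix

\section{Toy instance}
\label{sec-app}

We illustrate the bounds with player~1 of Kuhn poker.
For each of the three cards, this player has an information set with parent $\emp$ and actions \textit{check} and \textit{raise}.
Below \textit{check} there is one more information set, with actions \textit{call} and \textit{fold}.
These two sets have weights $2$ and $1$, respectively.
Thus $c_j=2$ for the three raises and $c_j=1$ otherwise, which gives $M_Q=7$, $\abs{\Sigma}=13$, and $\sum_jc_j=16$.

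Suppose that the player checks with probability $t\in(0,1)$ when holding a given card.
The contribution of this card to $-d$ is largest when call and fold are equally likely, and it is then
\[
    2\Bigl((1-t)\ln\frac1{1-t}+t\ln\frac{\sqrt2}{t}\Bigr)\le2\ln(1+\sqrt2),
\]
by~\eqref{eqn-jensen}, with equality at $t=\sqrt2/(1+\sqrt2)$.
The cases $t=0$ and $t=1$ follow by continuity.
Since $\max_Qd=0$, the exact range is $D=6\ln(1+\sqrt2)\approx5.29$.
The first bound in Theorem~\ref{thm-refined} is $7\ln(16/7)\approx5.79$, and the bound in Theorem~\ref{thm-d} is $7\ln13\approx17.95$.

\end{document}
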